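# A predetermined non-monotone projection algorithm for linear inequalities, with polylogarithmic dependence on the condition number in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential projections onto half-spaces are slow in a narrow corridor. With relaxation parameters in $[0,2]$, and also with the non-monotone rule of Crombez, they may need a number of steps at least proportional to the condition number $\kappa$. We construct a periodic list of indices and positive relaxation parameters that depends only on the dimension $m$, the number $n$ of half-spaces and an integer $L\ge\max\{2,\log_2\kappa\}$. Its period is at most $n^{2m}L^{c(m)}$. For every consistent system and every starting point, one period halves the distance to the solution set and does not increase the distance to any solution. In fixed dimension, big steps chosen in advance therefore give an exponential speed-up. The result is for half-spaces and exact arithmetic, and $c(m)=2^{O(m^2)}$. In the plane a period of length $O(n^4L)$ suffices. With projections onto hyperplanes instead, every predetermined list needs at least a constant times $\kappa$ steps in the worst case.

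*Keywords:* projections onto convex sets, relaxation method, linear inequalities, Fejér monotonicity, long steps

*MSC 2020:* 65K05, 90C05, 47H09

## 1. Introduction

Let $C_i=\{x\in\mathbb R^m:\langle a_i,x\rangle\le b_i\}$, $i=1,\dots,n$, be half-spaces with unit normals and non-empty intersection $C^*$. Let $P_i$ be the projection onto $C_i$. The relaxation method of Agmon [1] and of Motzkin and Schoenberg [16] looks for a point of $C^*$ by the sequential iteration

$$x_{k+1}=T_{i_k}^{\lambda_k}x_k,\qquad T_i^\lambda x=x+\lambda(P_ix-x).\tag{1}$$

For $0\le\lambda_k\le2$ the sequence is Fejér monotone: no step increases the distance to any point of $C^*$. We refer to [3] for the general theory.

The method is slow when several boundaries form a narrow corridor. Crombez [7] attributed this to the monotonicity. He proposed to insert big steps between pure projections, and to require monotonicity only from one checkpoint to the next. He proved convergence, observed a speed-up in experiments, and noted that no rate was available. This raises the question of how much of the effect of a corridor can be removed by big steps. We show that for half-spaces in fixed dimension only a polylogarithmic factor need remain, even if all steps are prescribed before the problem is seen.

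For $S\subset\{1,\dots,n\}$ put $C_S=\bigcap_{i\in S}C_i$ and $d_S(x)=\operatorname{dist}(x,C_S)$, with $d_\emptyset=0$ and $d_i=d_{\{i\}}$. Call a non-empty set $S$ *independent* if the normals $a_i$, $i\in S$, are linearly independent. The *condition number* $\kappa$ is the least constant such that

$$d_S(x)\le\kappa\max_{i\in S}d_i(x)\quad\text{for all }x\text{ and all independent }S.\tag{2}$$

This is a form of Hoffman's constant [13], and it depends only on the normals. A narrow wedge of half-angle $\alpha$ has $\kappa=1/\sin\alpha$.

**Theorem 1.1.** *There are exponents $c(m)=2^{O(m^2)}$ with the following property. For all integers $m,n\ge1$ and $L\ge2$ there is an explicit list $W=W(m,n,L)$ of at most $n^{2m}L^{c(m)}$ pairs $(i,\lambda)$, with $1\le\lambda<4^{mL}$, such that for any $n$ half-spaces in $\mathbb R^m$ with $C^*\ne\emptyset$ and $\kappa\le2^L$,*

$$\operatorname{dist}(Wx,C^*)\le\tfrac12\operatorname{dist}(x,C^*),\qquad\|Wx-v\|\le\|x-v\|\tag{3}$$

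*for all $x\in\mathbb R^m$ and $v\in C^*$. Here $Wx$ is the result of performing the listed steps (1), starting from $x$.*

**Corollary 1.2.** *Let $n$ half-spaces in $\mathbb R^m$ have non-empty intersection, and let $x_0$ be arbitrary.*

(a) *If $\kappa\le2^L$ and $W$ is repeated periodically, the sequence (1) converges to a point $x^*\in C^*$, and $\|W^lx_0-x^*\|\le2^{1-l}\operatorname{dist}(x_0,C^*)$.*

(b) *Suppose moreover that $C^*$ contains a ball with centre $v$ and radius $r$. If the iteration is run with $b_i-r$ in place of $b_i$, then $W^lx_0\in C^*$ as soon as $2^lr\ge\|x_0-v\|$.*

(c) *There is one infinite list, depending only on $m$ and $n$, that for every $\varepsilon\in(0,1)$ reaches a point at distance at most $\varepsilon\operatorname{dist}(x_0,C^*)$ from $C^*$. For fixed $m$, the number of steps needed is polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$.*

If the normals are multiples of integer vectors with entries at most $2^\beta$ in absolute value, then $\kappa\le(m2^\beta)^m$. So in fixed dimension the period is polynomial in the size of the input. The classical relaxation method is not polynomial (Goffin [11], Telgen [18]). Polynomial relatives of it, such as those of Betke [4], Dunagan and Vempala [9] and Chubanov [6], rescale the problem. Here the iteration (1) is unchanged.

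The earlier results on predetermined parameters that we know give polynomial speed-ups. For two subspaces, optimal relaxation reduces the order $\kappa^2$ to $\kappa$ [10], which parallels Young's Chebyshev steps [19]. Long steps also accelerate gradient descent and projected gradient descent [2], [5], [12]. For gradient descent the best exponent is now known [14]. Those upper bounds, unlike ours, do not depend on the dimension. For projections onto hyperplanes, however, predetermined parameters cannot improve the order $\kappa$ even in the plane. Theorem 1.1 shows that this barrier disappears in fixed dimension when each equation is split into two inequalities.

The idea of following a long step by a recursive procedure that repairs it appears in the work of Kelner et al. [15], where the scales of the problem are known. Davis, Drusvyatskiy and Jiang [8] alternate short steps with adaptively chosen long ones. Our list has neither knowledge of the scales nor feedback. It relies on the fact that a step onto a satisfied inequality does nothing. From the perceptron argument [17] we take the observation that every step increases the inner product with a feasible direction.

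The theorem concerns the power of the iteration (1), and gives no new complexity bound for linear programming. We assume exact arithmetic, and we do not treat general convex sets. The exponent $c(m)$ is far too large for practical use.

The list is constructed in Section 2 and analysed in Section 3. Section 4 gives a short list for the plane and the lower bounds mentioned above.

## 2. Construction of the algorithm

**2.1.** The mechanism is visible for two half-spaces. Suppose that $-1<\langle a_1,a_2\rangle<0$, and put $c=1-\langle a_1,a_2\rangle^2$. Let $x$ lie on the boundary of $C_2$, with residual $r=\langle a_1,x\rangle-b_1>0$. Then $P_2T_1^\lambda x$ is again on the boundary of $C_2$, and its residual is

$$r'=(1-\lambda c)\,r.\tag{4}$$

We do not know $c$, but we can try $\lambda=1,2,4,\dots$. The first value with $\lambda c\ge1$ gives a point of $C_1\cap C_2$, and the larger values then do nothing. For more half-spaces the return after a big step is not exact. We shall replace (4) by upper and lower estimates that differ only by a power of $L$.

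A *word* is a finite list of pairs $(i,\lambda)$ with $\lambda>0$, identified with the composition of the maps $T_i^\lambda$. In a product of words, the right factor acts first. An *$S$-word* uses only indices in $S$.

A word $F$ is *monotone for $S$* if $\|Fx-v\|\le\|x-v\|$ for all $x$ and all $v\in C_S$. Taking for $v$ the point nearest to $x$, we see that then

$$d_S(Fx)\le d_S(x),\qquad\|Fx-x\|\le2d_S(x).\tag{5}$$

A single step $T_i^\lambda$ with $i\in S$ has length $h=\lambda d_i(x)\le\lambda d_S(x)$, and satisfies

$$d_S(T_i^\lambda x)\le(1+\lambda)d_S(x),\qquad\|T_i^\lambda x-v\|^2\le\|x-v\|^2+h^2\quad(v\in C_S).\tag{6}$$

The following estimate is of a standard kind, compare [3].

**Lemma 2.1.** *Suppose that, for $l=1,\dots,q$,*

$$\|F_lx-v\|^2\le\|x-v\|^2-d_{S_l}(x)^2/M\qquad(x\in\mathbb R^m,\ v\in C_{S_l}).$$

*Put $x_0=x$, $x_l=F_lx_{l-1}$ and $\Delta(x)=\sum_ld_{S_l}(x_{l-1})$. Then*

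$$\sum_l\|x_l-x_{l-1}\|\le2\Delta(x),\qquad\max_ld_{S_l}(x)\le2\Delta(x),$$

*and $\|x_q-v\|^2\le\|x-v\|^2-\Delta(x)^2/(qM)$ for $v\in\bigcap_lC_{S_l}$.*

*Proof.* The first inequality follows from (5). The second follows from (5) and $d_{S_l}(x)\le d_{S_l}(x_{l-1})+\|x_{l-1}-x\|$. For the last one, add the hypotheses and apply the Cauchy–Schwarz inequality. □

**2.2.** Let $S$ be independent. Denote by $V_S$ the span of its normals and by $\Pi_S$ the orthogonal projection onto $V_S$. Choose $z$ with $\langle a_i,z\rangle=b_i$ for all $i\in S$.

A *direction* of $S$ is a unit vector $e\in V_S$ with $\langle a_i,e\rangle\le0$ for all $i\in S$. For $i\in S$, the *edge* $e_i$ is the direction orthogonal to all $a_l$ with $l\in S\setminus\{i\}$. The edges form a basis of $V_S$. With a direction $e$ we associate its *width* and its *depth function*

$$\theta=\max\{\|e'-e\|:e'\text{ is a direction of }S\},\qquad\tau(x)=\langle z-x,e\rangle.$$

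We also put $|x|_S=\|\Pi_S(x-z)\|$. If $|S|=1$, then $\theta=0$.

The component of $x$ orthogonal to $V_S$ is not changed by $S$-words, and it affects none of these quantities. We may therefore assume that $z=0$ and that all points lie in $V_S$. We call this *standard position*. In it, $C_S$ is a cone and

$$x=y-\tau(x)e,\qquad y=y(x)\perp e.$$

Finally, for any non-empty $S$, let $\delta_S(x)=\max_{i\in S}d_{S\setminus\{i\}}(x)$. The next lemma shows that $\delta_S$ can be much smaller than $d_S$ only if $C_S$ is a thin cone.

**Lemma 2.2.** (a) *If $d_S(x)>0$, then $d_S(x)=d_U(x)$ for some independent $U\subset S$. In particular $\delta_S=d_S$ if $S$ is not independent.*

(b) *Let $S$ be independent and in standard position, and let $e$ be a direction of width $\theta$. Then*

$$\delta_S(x)\ge\min\{d_S(x),\|y(x)\|\},\qquad\delta_S(x)\ge\tfrac13\theta\,d_S(x).$$

*Proof.* Let $v$ be the point of $C_S$ nearest to $x$. By the optimality conditions and Carathéodory's theorem, $x-v$ is a positive combination of the normals of an independent set $U\subset S$ of inequalities that are active at $v$. Then $v$ is also the nearest point of $C_U$. This proves (a).

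Part (b) is clear if $\delta_S(x)=d_S(x)$, because $\theta\le2$. Otherwise $U=S$. Then $v=0$, $d_S(x)=\|x\|$, and $x$ lies in the cone $K$ generated by the $a_i$, $i\in S$.

Since $\langle\cdot,e\rangle\le0$ on $K$, there is a largest $\sigma\ge0$ with $g=x+\sigma e\in K$. The point $g$ is on the boundary of $K$ in $V_S$, so it is a non-negative combination of the normals of some $S\setminus\{i\}$. Hence $\langle g,\cdot\rangle\le0$ on $C_{S\setminus\{i\}}$, whereas

$$\langle g,x\rangle=\|g\|^2-\sigma\langle g,e\rangle\ge\|g\|^2.$$

It follows that $\delta_S(x)\ge\|g\|\ge\|y(x)\|$.

This argument applies to every direction. So each direction makes an angle at most $\pi/2$ with $-x$, and the sine of that angle is at most $\delta_S(x)/\|x\|$. Each direction is therefore within distance $\sqrt2\,\delta_S(x)/\|x\|$ of $-x/\|x\|$, and $\theta\le3\delta_S(x)/d_S(x)$. □

**2.3.** For each $S$ with $1\le|S|\le m$ we construct an $S$-word $F_S$, called the *solver*. We also construct families $\mathcal B_S(j)$ of $S$-words, called *pushes*, for the integers $0\le j\le2L(m-|S|)$. The solver replaces the projection onto $C_S$, and a push replaces a relaxed projection with parameter about $2^j$. Define

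$$M_1=1000\cdot4^mL,\qquad E_k=M_{k-1}^{\,2^{k+3}},\qquad M_k=E_k^6\quad(2\le k\le m).$$

For $S=\{i\}$, let $F_S=P_i$ and $\mathcal B_S(j)=\{T_i^{1+2^j}\}$.

Now let $|S|=k\ge2$, and write $M=M_{k-1}$ and $E=E_k$. Where no order is specified below, any fixed order may be used.

**Procedure Return.** Let $G$ be the product of the $k$ solvers $F_{S\setminus\{i\}}$, $i\in S$. Put $Z=G^{M^4}$.

**Procedure Trial.** Let $0\le j\le2L(m-k+1)$. The *trials of level $j$* are the word $Z$ and all words

$$Z\,B\,(F_{S\setminus\{w\}})^{M^4},\qquad w\in S,\quad\emptyset\ne U\subsetneq S,\quad B\in\mathcal B_U(j).$$

A *round of level $j$* applies each trial of level $j$ once.

**Procedure Sweep.** Let $0\le t\le2L$. The word $\Sigma(t)$ first applies $Z$. It continues with $E^2$ further copies of $Z$, which we count as trials of level $0$. Then, for $u=0,1,\dots,t$ in this order, it applies $E^2$ rounds of level $u$.

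We set

$$F_S=\Sigma(2L),\qquad\mathcal B_S(j)=\{X\,\Sigma(t):0\le t\le2L,\ X\text{ a trial of level }t+j\}.$$

In a push, $2^t$ is a guess for $\theta^{-2}$. If the guess is too large, the sweep removes almost all of the violation before the last trial is made, so that this trial is harmless.

The solvers and pushes for $|S|\le k$ have length at most $M_k$, and each family has at most $M_k$ members. Indeed, by induction each level has at most $k2^kM+1\le M^2$ trials, each of length at most $M^7$. A solver or push consists of $Z$ followed by at most $E^3$ trials, and a family has at most $(2L+1)M^2$ members. Every relaxation parameter satisfies $1\le\lambda\le1+4^{(m-1)L}$, so that $1+\lambda\le4^{mL}$.

**Algorithm.** Let $q$ be the number of sets $S$ with $|S|=\min\{m,n\}$, and let $G^*$ be the product of their solvers. Put

$$W(m,n,L)=(G^*)^{6qM_m},$$

and repeat this word periodically.

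**Remark.** The construction refers only to $m$, $n$ and $L$. If the parameter $0$ is admitted for indices that are skipped, the control can be made cyclic at the cost of a factor $n$.

## 3. Proof of convergence and of the rate

Throughout this section $C^*\ne\emptyset$ and $\kappa\le2^L$. The theorem will follow from the next statement.

**Proposition 3.1.** *Let $1\le|S|\le k\le m$ and $0\le j\le2L(m-|S|)$.*

(A) *For all $x$ and all $v\in C_S$, we have $\|F_Sx-v\|^2\le\|x-v\|^2-d_S(x)^2/M_k$.*

(B) *For all $x$ and all $B\in\mathcal B_S(j)$, we have $\|Bx-x\|\le30\cdot2^jd_S(x)$.*

(C) *If $S$ is independent and $e$ is a direction of width $\theta$, there is a push $B\in\mathcal B_S(j)$ such that*

$$\tau(x)-\tau(Bx)\ge2^j\tau(x)/M_k\quad\text{for all }x\text{ with }\tau(x)\ge M_k\theta|x|_S.$$

For $S=\{i\}$, the only direction is $-a_i$, we have $\tau(x)=\langle a_i,x\rangle-b_i$, and the three statements are immediate. They remain true when $M_k$ is increased. We may therefore fix $S$ with $|S|=k\ge2$ and assume the proposition for its proper subsets, with the constant $M=M_{k-1}$. The proof has the following parts:

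(i) the effect of Procedure Return;

(ii) the effect of one trial;

(iii) statements (A) and (B);

(iv) statement (C);

(v) the theorem and its corollary.

Write $d=d_S$, $\delta=\delta_S$, $E=E_k$ and $\eta=2^{-10M}$. From $M\ge1000\cdot4^mL$ and $\log_2M\le\sqrt M$ we get

$$M\ge32000,\qquad M^{32}\le E\le2^{M/5},\qquad4^{mL}\le2^M.\tag{7}$$

In particular $2^j\le2^M$ for every level $j$, and $1+\lambda\le2^M$ for every parameter. These bounds are used below without further comment.

Lemma 2.1 applied to $G$ gives

$$\delta(x)\le2\Delta(x),\qquad\|Gx-v\|^2\le\|x-v\|^2-\Delta(x)^2/M^2\quad(v\in C_S).\tag{8}$$

Hence also $d(Gx)^2\le d(x)^2-\Delta(x)^2/M^2$.

Call $S$ *narrow* if it is independent and has a direction of width at most $1/2$, and *wide* otherwise.

### (i) The effect of Procedure Return

If $S$ is wide, then $\delta\ge d/6$ by Lemma 2.2, and (8) gives

$$d(Zx)\le e^{-M^2/288}d(x)\le\eta\,d(x).\tag{9}$$

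For the rest of (i) and (ii), let $S$ be narrow and in standard position, and let $e$ be any direction of width $\theta\le1/2$. Write $\tau^\pm=\max\{\pm\tau,0\}$ and

$$p(x)=\min\{d(x),\|y(x)\|\}.$$

The functions $p$, $d$, $\delta$ and $\tau$ are $1$-Lipschitz.

An $S$-word $Y$ subtracts non-negative multiples of the normals, so

$$\langle Yx-x,v\rangle\ge0\quad(v\in C_S).\tag{10}$$

In particular **$\tau$ never increases**. If $U\subset S\setminus\{i\}$, then $\Pi_Ue_i=0$, and therefore

$$\|\Pi_Ue\|\le\theta\quad(U\subsetneq S).\tag{11}$$

For such $U$, a $U$-word lowers $\tau$ by at most $\theta$ times the distance between its initial and final points.

We shall also use

$$p\le\delta\le p+\theta\tau^+,\qquad\tau^+\le d\le p+\tau^+,\qquad\|x\|\le3d(x)+2\tau^-(x).\tag{12}$$

The inequality $p\le\delta$ is in Lemma 2.2. At the point $-\tau(x)e$ we have $d\le\tau^+(x)$ and, by (11), $\delta\le\theta\tau^+(x)$. Together with $\delta\le d$ and the Lipschitz property, this gives the upper bounds for $\delta$ and $d$. Since $\theta\le1/2$, each $v\in C_S$ satisfies $\langle v,e\rangle\ge\frac78\|v\|$. For the point $v$ nearest to $x$ we thus have $\frac78\|v\|\le d(x)-\tau(x)$, which gives the two remaining inequalities.

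At $x=-e$ we have $d=1$ and $\max_{i\in S}d_i\le\delta\le\theta$. So (2) yields

$$\theta\ge2^{-L},\qquad\text{and hence}\qquad\eta\le\theta^2.\tag{13}$$

**Lemma 3.2.** *For all $x$,*

$$p(Zx)\le\eta\,p(x)+8M^2\theta\tau^+(x),\tag{14}$$

$$\tau(x)-\tau(Zx)\le8M^6\theta\bigl(p(x)+\theta\tau^+(x)\bigr)\le M^7\theta\|x\|.\tag{15}$$

*Proof.* By (11) and Lemma 2.1, $0\le\tau(x)-\tau(Gx)\le2\theta\Delta(x)$. Consequently

$$\tau(x)^2-\tau(Gx)^2\le4\theta\tau^+(x)\Delta(x)\le\frac{\Delta(x)^2}{2M^2}+8M^2\theta^2\tau^+(x)^2.$$

Combine this with (8) for $v=0$ and with $\|y\|^2=\|x\|^2-\tau^2$. Using also the decrease of $d^2$, we obtain

$$p(Gx)^2\le p(x)^2-\frac{\Delta(x)^2}{2M^2}+8M^2\theta^2\tau^+(x)^2.\tag{16}$$

Since $\Delta\ge p/2$ and $\tau^+$ does not increase, iteration of (16) gives

$$p(Zx)^2\le e^{-M^2/8}p(x)^2+64M^4\theta^2\tau^+(x)^2.$$

This implies (14). Summing (16) over the $M^4$ factors of $Z$ gives

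$$\sum_{l<M^4}\Delta(G^lx)^2\le16M^8\bigl(p(x)+\theta\tau^+(x)\bigr)^2.$$

By the Cauchy–Schwarz inequality, $\sum_{l<M^4}\Delta(G^lx)\le4M^6(p(x)+\theta\tau^+(x))$. Multiplication by $2\theta$ gives (15). □

### (ii) The effect of one trial

For $s\ge0$, call $x$ *$s$-aligned* if

$$\tau(x)\le s\quad\text{and}\quad p(x)\le M^3\theta s.$$

An $s$-aligned point is also $s'$-aligned for $s'\ge s$. The following lemma is the substitute for (4).

**Lemma 3.3.** *Let $x$ be $s$-aligned and let $X$ be a trial of level $j$. Then:*

(a) $\tau(x)-\tau(Xx)\le2^jM^{10}\theta^2s$;

(b) *$Xx$ is $s'$-aligned with $s'=\max\{\tau(x),s/2\}\le s$.*

*Moreover:*

(c) *If $\theta\le M^{-11}$, then each level $j$ has a trial $X^*$ such that*

$$\tau(x)-\tau(X^*x)\ge2^j\theta^2s/E$$

*for all $s>0$ and all $s$-aligned $x$ with $\tau(x)\ge s/2$.*

*Proof.* Let $X=ZB(F_{S\setminus\{w\}})^{M^4}$ with $B\in\mathcal B_U(j)$. Put $x_1=(F_{S\setminus\{w\}})^{M^4}x$ and $x_2=Bx_1$. For $X=Z$ put $x_1=x_2=x$.

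By (12), $\delta(x)\le2M^3\theta s$. Then (5) and statement (B) for $U$ give

$$\|x_1-x\|\le4M^3\theta s,\qquad\delta(x_1)\le6M^3\theta s,\qquad\|x_2-x_1\|\le180\cdot2^jM^3\theta s.\tag{17}$$

Hence $p(x_2)\le185\cdot2^jM^3\theta s$. By (11) and (15), the total decrease of $\tau$ is at most

$$184\cdot2^jM^3\theta^2s+8\cdot186\cdot2^jM^9\theta^2s.$$

This proves (a). By (14),

$$p(Xx)\le185\eta\,2^jM^3\theta s+8M^2\theta\tau^+(x)\le M^3\theta\bigl(s/4+\tau^+(x)/2\bigr).$$

This proves (b). For (c) we choose $U$, $w$ and $B$, independently of $x$ and $s$.

*Choice of $U$.* For $U\subsetneq S$ put $\varphi(U)=d_U(-e)/\theta$ and $\ell_U=\|\Pi_Ue\|$. Then $\ell_U\ge\theta\varphi(U)$. If $\varphi(U)>0$, the vector $e^U=\Pi_Ue/\ell_U$ is a direction of $U$. Let $\theta_U$ be its width and $\tau_U=-\langle\cdot,e^U\rangle$ its depth function.

By Lemma 2.2(b), some $U$ with $k-1$ elements has $\varphi(U)\ge1/3$. If $\theta_U>\varphi(U)/M^5$, then $|U|\ge2$. In that case Lemma 2.2(b), applied to $U$, gives a subset $U'$ with one element fewer such that

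$$\varphi(U')\ge\tfrac13\theta_U\varphi(U),\qquad\text{so that}\qquad\frac{\varphi(U')}{M^6}\ge\Bigl(\frac{\varphi(U)}{M^6}\Bigr)^2.$$

We replace $U$ by $U'$ and repeat. The process stops after at most $k-2$ replacements, and then $\varphi(U)\ge M^{-7\cdot2^{k-2}}\ge E^{-1/4}$. For the final set, with $\ell=\ell_U$, we therefore have

$$\ell\ge E^{-1/4}\theta,\qquad\theta_U\le\frac{\ell}{M^5\theta}.\tag{18}$$

*Choice of $w$.* Put $f_i=e_i/\langle e_i,e\rangle$ and $\mu_i=\langle f_i,e^U\rangle$ for $i\in S$. Let $w$ maximize $\mu_i$. The vector $e$ is a convex combination of the $f_i$, so $\mu_w\ge\langle e,e^U\rangle=\ell$.

A point $\bar x=\sum_i\beta_if_i$ of $C_{S\setminus\{w\}}$ has $\beta_i\ge0$ for $i\ne w$. Thus

$$\tau_U(\bar x)-\mu_w\tau(\bar x)=\sum_i\beta_i(\mu_w-\mu_i)\ge0.$$

We conclude that

$$\tau_U(\bar x)\ge\ell\,\tau(\bar x)\quad\text{if }\bar x\in C_{S\setminus\{w\}}\text{ and }\tau(\bar x)\ge0.\tag{19}$$

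*Choice of $B$.* Take the push in $\mathcal B_U(j)$ that statement (C) provides for $U$ and $e^U$. Let $X^*$ be the trial formed with $w$ and $B$.

Now let $x$ be $s$-aligned with $\tau(x)\ge s/2$. Since $d(x)\ge s/2>M^3\theta s$, we have $\|y(x)\|=p(x)\le M^3\theta s$. By (11) and (17),

$$|x_1|_U=\|\Pi_Ux_1\|\le6M^3\theta s.$$

Let $\bar x$ be the projection of $x_1$ onto $C_{S\setminus\{w\}}$. Statement (A) for $S\setminus\{w\}$ gives

$$\|\bar x-x_1\|\le(1-1/M)^{M^4/2}\delta(x)\le2\eta M^3\theta s.$$

Therefore $\tau(\bar x)\ge s/2-5M^3\theta s\ge s/3$. By (19) and (18),

$$\tau_U(x_1)\ge\frac{\ell s}3-2\eta M^3\theta s\ge\frac{\ell s}4\ge\frac{6\ell s}{M}\ge M\theta_U|x_1|_U.$$

So statement (C) for $U$ applies at $x_1$. Since $Bx_1-x_1\in V_U$, we find

$$\tau(x_1)-\tau(Bx_1)=\ell\bigl(\tau_U(x_1)-\tau_U(Bx_1)\bigr)\ge\frac{2^j\ell^2s}{4M}\ge\frac{2^j\theta^2s}E.$$

The other factors of $X^*$ do not increase $\tau$. □

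### (iii) Proof of (A) and (B)

Let $Y$ be $F_S$ or a member of $\mathcal B_S(j)$, and fix $x$. If $S$ is narrow, use standard position and fix a direction of width $\theta\le1/2$.

*Case 1: $S$ is wide, or $S$ is narrow and $\theta>M^{-11}$, or $S$ is narrow and $\tau(x)\le0$.*

At all points $G^lx$ we have $\delta\ge d/(3M^{11})$. In the first two situations this follows from Lemma 2.2. In the third it follows from (12), since $\tau$ stays non-positive.

By (8), each application of $G$ then lowers the squared distance to every $v\in C_S$ by at least $M^{-25}$ times the current value of $d^2$. The word $Y$ begins with $Z^{E^2+1}$. For $x'=Z^{E^2+1}x$ we obtain

$$d(x')\le2^{-E}d(x),\qquad\|x'-v\|^2\le\|x-v\|^2-2d(x)^2/E.\tag{20}$$

We claim that the push inside each later trial starts at a point with $\delta\le6M^3d(x')$. If $S$ is wide, then by (9) and (B) a trial multiplies $d$ by at most $\eta(1+30\cdot2^M)\le1$, and the claim follows. If $S$ is narrow, then $x'$ is $s$-aligned with $s=d(x')/\theta$. By Lemma 3.3(b) so is the starting point of every later trial, and the claim follows from (17).

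Each of these pushes has at most $M$ steps. By (6), each step has length at most $2^{M^2}\cdot6M^3d(x')$. All other factors of the trials are monotone for $S$. By (6) again, the part of $Y$ after $x'$ increases the squared distance to $v$ by at most

$$E^3M\bigl(2^{M^2}\cdot6M^3\cdot2^{-E}d(x)\bigr)^2\le d(x)^2/E.$$

Together with (20), this gives $\|Yx-v\|^2\le\|x-v\|^2-d(x)^2/E$. This proves (A). Taking $v$ nearest to $x$ gives $\|Yx-x\|\le2d(x)$, which proves (B).

*Case 2: $S$ is narrow, $\theta\le M^{-11}$ and $\tau(x)>0$.*

Put $s_0=\|x\|$. By (12), $d(x)\le s_0\le3d(x)$. By (13) and Lemma 3.2, the point $z_0=Zx$ is $s_0$-aligned and $\tau(z_0)\ge-s_0/M$.

Let $z_1,z_2,\dots$ be the points after the successive trials of $Y$, and put

$$s_{l+1}=\max\{\tau(z_l),s_l/2\}.$$

By Lemma 3.3(b), the numbers $s_l$ do not increase and $z_l$ is $s_l$-aligned. In particular $d(z_l)\le2s_l$, by (12).

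Let $t^*$ be the largest integer with $2^{t^*}\theta^2\le M^{-11}$. By (13), $0\le t^*\le2L$. We follow the sweep in three stages.

*Levels up to $t^*$.* By Lemma 3.3(a), a trial of such a level lowers $\tau$ by at most $s_l/M$. So the first non-positive value $\tau(z_l)$, if there is one, is at least $-s_0/M$. From that index on, $s_l$ is halved at each trial. Hence $\tau(z_l)\ge-3s_0/M$ throughout these levels.

*Level $t^*$.* Suppose that $s_l=s$ at the start of a round of this level. All later points are $s$-aligned. As long as $\tau\ge s/2$, Lemma 3.3(c) shows that each round lowers $\tau$ by at least $s/(2M^{11}E)$. So $\tau<s/2$ after at most $M^{12}E$ rounds, and one more trial makes $s_l\le s/2$. There are $E^2$ rounds at this level, which is enough for $10M$ halvings. At its end, therefore, $s_l\le\eta s_0$.

*Trials after the end of level $t^*$.* By Lemma 3.3(a), these trials together lower $\tau$ by at most $E^3\,2^MM^{10}\eta s_0\le s_0/M$, whatever their levels are.

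For $Y=F_S$ we conclude that $d(Yx)\le2\eta s_0$ and $\tau^-(Yx)\le4s_0/M$. By (12), $\|Yx\|\le s_0/2$. With (10) we get, for $v\in C_S$,

$$\|Yx-v\|^2-\|x-v\|^2\le\|Yx\|^2-\|x\|^2\le-\tfrac34d(x)^2.$$

This proves (A).

Now let $Y=X\Sigma(t)\in\mathcal B_S(j)$. If $t\ge t^*$, the last trial belongs to the third stage. If $t<t^*$, it lowers $\tau$ by at most $2^{t+j}M^{10}\theta^2s_0\le2^js_0/M$. In both cases $\tau^-(Yx)\le5\cdot2^js_0/M$ and $d(Yx)\le2s_0$. By (12), $\|Yx\|\le7\cdot2^js_0$. Hence

$$\|Yx-x\|\le8\cdot2^js_0\le24\cdot2^jd(x),$$

which proves (B).

### (iv) Proof of (C)

Use standard position and the given direction $e$. If $M_k\theta>1$, only $x=0$ satisfies the condition in (C), and there is nothing to prove. So let $\theta\le E^{-6}$. Then all results of (i) and (ii) apply to $e$.

Let $t$ be the largest integer with $2^t\theta^2\le E^{-4}$. By (13), $0\le t\le2L$. Take $B=X^*\Sigma(t)$, where $X^*$ is the trial of level $t+j$ from Lemma 3.3(c).

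Suppose that $s=\tau(x)\ge E^6\theta\|x\|$. We may assume $s>0$. By (13), $\eta\|x\|\le\theta s$, so (14) shows that $Zx$ is $s$-aligned. By (15), this first $Z$ lowers $\tau$ by at most $s/4$.

By Lemma 3.3, the trials of $\Sigma(t)$ preserve $s$-alignment, and together they lower $\tau$ by at most $E^3M^{10}E^{-4}s\le s/4$. Thus Lemma 3.3(c) applies at the point $\Sigma(t)x$, and

$$\tau(x)-\tau(Bx)\ge\frac{2^{t+j}\theta^2s}E\ge\frac{2^js}{2E^5}\ge\frac{2^j\tau(x)}{M_k}.$$

This completes the proof of Proposition 3.1. □

### (v) Proof of Theorem 1.1 and Corollary 1.2

An independent set has at most $\min\{m,n\}$ elements. By Lemma 2.2(a), $\operatorname{dist}(x,C^*)$ is therefore the maximum of $d_S(x)$ over the $q\le n^m$ sets that occur in $G^*$. Statement (A) and Lemma 2.1 give

$$\|G^*x-v\|^2\le\|x-v\|^2-\frac{\operatorname{dist}(x,C^*)^2}{4qM_m}\qquad(v\in C^*).$$

So $W$ is monotone, and it multiplies the squared distance to $C^*$ by at most $e^{-3/2}<1/4$. This is (3).

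The length of $W$ is at most $6q^2M_m^2\le n^{2m}M_m^3$. Since $M_1\le L^{2m+11}$, we may take

$$c(m)=3(2m+11)\prod_{k=2}^m(48\cdot2^k)=2^{O(m^2)}.$$

The theorem is proved.

For part (a) of the corollary, (3) and (5) give

$$\|W^{l'}x_0-W^lx_0\|\le2^{1-l}\operatorname{dist}(x_0,C^*)\qquad(l'>l).$$

So the checkpoints converge to a point of $C^*$ at the stated rate. By (6), the iterates within a period differ from the preceding checkpoint by at most a fixed multiple of its distance to $C^*$. Hence the whole sequence converges.

For (b), the shifted half-spaces contain $v$ and have the same condition number. Every point within distance $r$ of their intersection lies in $C^*$.

For (c), apply $W(m,n,2),W(m,n,3),\dots$ in turn, and let $L_0=\max\{2,\lceil\log_2\kappa\rceil\}$. By (6), the words with $L<L_0$ together multiply the distance to $C^*$ by at most $2^\Gamma$, where $\Gamma=2mn^{2m}L_0^{c(m)+2}$. Every later word halves it. The required accuracy is reached after the word with $L=L_0+\Gamma+\lceil\log_2(1/\varepsilon)\rceil$, that is, within $n^{2m}L^{c(m)+1}$ steps. □

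We also verify the bound on $\kappa$ for integer data. For independent $S$, let $\sigma^2$ be the least eigenvalue of the Gram matrix of its unit normals. Then $d_S\le\sqrt m\,\sigma^{-1}\max_{i\in S}d_i$. The Gram matrix has trace at most $m$ and determinant at least $(m4^\beta)^{-m}$. Hence $\sigma^2\ge m^{1-m}(m4^\beta)^{-m}$, and $\kappa\le(m2^\beta)^m$.

**Remark.** The dimension of the space enters the proof of (3) only in part (v). Suppose that, in a space of any dimension, $\kappa\le2^L$ and $\operatorname{dist}(x,C^*)\le\rho\max_{|S|\le m}d_S(x)$ for all $x$. The same argument shows that $\lceil\rho^2\rceil$ periods of $W(m,n,L)$ halve the distance. So what matters is the number of inequalities that take part in one corridor.

## 4. Examples

**Example 1: a short list for the plane.** Let $m=2$, $n\ge2$ and $\kappa\le2^L$. For a pair of indices, say $S=\{1,2\}$, let $F$ be the following word of length $4L+5$. First apply $P_2,P_1,P_2$. Then apply $P_2T_1^{2^j}$ for $j=0,1,\dots,2L$. We claim that

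$$Fx\in C_S,\qquad\|Fx-v\|^2\le\|x-v\|^2-\tfrac15d_S(x)^2\quad(v\in C_S).\tag{21}$$

Let the three projections have lengths $h_1,h_2,h_3$ and end at $x'$. They lower the squared distance to $v$ by at least $\sum h_l^2$. If $x'\in C_S$, then $d_S(x)\le\sum h_l$, and (21) follows.

Otherwise the third projection has created a violation of $C_1$. Then $x'$ lies on the boundary of $C_2$ and $\langle a_1,a_2\rangle<0$. The normals are not opposite, because $C_S\ne\emptyset$. So (4) applies.

Put the apex of the wedge $C_S$ at the origin. On the boundary of $C_2$ we have $|r|=\sqrt c\,\|x\|$. Also $d_S(x')=\|x'\|$, since $x'$ is a positive multiple of $a_1-\langle a_1,a_2\rangle a_2$. Hence (2) gives $c\ge4^{-L}$.

The first $j$ with $u=2^jc\ge1$ satisfies $1\le j\le2L$ and $u<2$. After that pair of steps the point is in $C_S$ and stays there. By (4),

$$\|Fx\|\le(1-u/2)(u-1)\|x'\|\le\|x'\|/8.$$

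Now (21) follows from (10) and $d_S(x)\le h_1+h_2+h_3+\|x'\|$.

Using these words in part (v), with $5$ in place of $M_m$, we obtain (3) with a period of length $30\binom n2^2(4L+5)$. This covers systems of strips in the plane, such as the first example in [7], once each strip is written as two half-planes.

**Example 2: bounded iterates are slow.** Take the two half-planes with

$$a_{1,2}=(-\sin\alpha,\pm\cos\alpha),\qquad b_1=b_2=0,\qquad0<\alpha\le\pi/4.$$

Here $\kappa=1/\sin\alpha$. Start at $x_0=(-1,0)$, which is at distance $1$ from the wedge.

A step of length $h$ changes the first coordinate by $h/\kappa$. To halve the distance, that coordinate must increase by at least $1/2$. If all iterates satisfy $\|x_k\|\le R$, then $h\le2R$, so at least $\kappa/(4R)$ steps are needed. This holds for every control and every adaptive choice of parameters.

For parameters in $[0,2]$ we have $R=1$. The same is true of the algorithm in [7], for all admissible values of its constants, by inequalities (2) and (11) of that paper. Thus the long excursions of our algorithm cannot be avoided.

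Table 1 compares the numbers of steps needed to halve the distance. Its entries come from the formulas above, and from the fact that each alternating pure projection after the first multiplies the distance by $1-2/\kappa^2$.

| Method | $\kappa=10^3$ | $\kappa=10^6$ |
|---|---|---|
| Pure projections | about $3.5\cdot10^5$ | about $3.5\cdot10^{11}$ |
| Parameters in $[0,2]$, or the rule of [7] | at least $250$ | at least $250\,000$ |
| The word $F$ of Example 1, which reaches $C^*$ | at most $45$ | at most $85$ |

Table 1

**Example 3: half-spaces cannot be replaced by hyperplanes.** Replace the half-planes of Example 2 by their boundary lines. Let $\kappa\ge2$. Suppose that one list of $N$ relaxed projections onto these lines, with arbitrary real parameters, halves the distance to the origin whenever $1/\kappa\le\sin\alpha\le1/\sqrt2$.

The upper left entry of the resulting matrix is an even trigonometric polynomial of degree at most $N$ in $2\alpha$. It therefore equals $g(\sin^2\alpha)$ for a polynomial $g$ of degree at most $N$. We have $g(0)=1$, and $|g|\le1/2$ on $[\kappa^{-2},1/2]$.

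The maximum $\mu\ge1$ of $|g|$ on $[0,1/2]$ is attained in $[0,\kappa^{-2}]$. Markov's inequality gives $|g'|\le4N^2\mu$ on $[0,1/2]$. Hence $\mu/2\le4N^2\mu/\kappa^2$, and

$$N\ge\kappa/\sqrt8.$$

When the same two equations are written as four inequalities, the condition number is at most $\kappa$. Example 1 then halves the distance in $O(\log\kappa)$ predetermined steps.
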